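# Exact Reduction of Lipschitz Vector Delay Systems to a Time-Varying Scalar Equation with One Delay: Bounded Solutions and Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalar comparison equations give only sufficient conditions for the boundedness and stability of vector delay systems. This paper shows that the passage to a scalar equation can be made exact. Consider a system with variable coefficients and bounded variable delays whose right side is bounded and Lipschitz on bounded sets, uniformly in time, and fix any ball. We construct a continuous function $G$ such that $\dot y(t)=G(t,y(t-1))$ reproduces, at equally spaced times after one initial step, the values and norms of every solution while that solution stays in the ball. For homogeneous systems, the two trivial solutions are uniformly asymptotically stable simultaneously. For uniformly dissipative systems, $G$ can be chosen so that the bounded entire solutions of the two equations correspond one to one. With periodic coefficients and backward uniqueness, the global attractors of the period maps are then conjugate. The same holds for the two-dimensional Navier–Stokes equations on a torus. The function $G$ is not asserted to be Lipschitz. For systems that are analytic in the state and smooth in time, we construct a second counterpart that is globally Lipschitz and has one measurable delay. In the homogeneous case it gives two-sided norm estimates in the ball and also preserves Lyapunov and exponential stability.

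**Keywords.** Delay nonlinear systems, Exact model reduction, Boundedness/stability regions, Global attractors, Determining functionals, Variable coefficients.

## 1. Introduction

Most methods for the boundedness and stability of nonlinear delay systems replace the system by a scalar inequality [4], [5]. Pinsky [1] developed this idea for systems with variable coefficients and several variable delays. He associated with such a system a scalar delay equation whose solutions dominate the norms of the original solutions when the histories are matched. Related papers give lower bounds and successive estimates of boundedness and stability regions [2], [3]. These reductions lose information: a stable system may have an unstable scalar counterpart. This raises the question of whether the loss is inherent in passing to one equation.

Scalar delay equations are known to have rich dynamics. Monotone feedback yields a Poincaré–Bendixson theorem [6], whereas nonmonotone feedback can produce chaos [7]–[9]. Finite-dimensional vector fields, or their jets, can be realized on invariant manifolds of delay equations [10], [11]. An equation with several modulated delayed terms can emulate a finite network [12]. In these realization results the target is finite-dimensional, and the remaining solutions of the delay equation are not controlled.

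For infinite-dimensional targets, delay embedding theorems describe the motion on an attractor by one observable [13], [14]. They do not make the embedded set attracting. The finite-dimensional models in [15] have an attractor in an arbitrarily small neighborhood of the embedded set. Determining modes [16]–[18] give an exact reduction, but to a vector equation with infinite memory.

This paper reduces the infinite-dimensional system itself to
$$\dot y(t)=G(t,y(t-1)),\qquad y\in\mathbb R. \tag{1.1}$$
Under a uniform local Lipschitz condition, and inside any prescribed ball, the comparison inequality of [1] is replaced by the identities
$$y(kT)=\max_{(k-1)\Delta\le t\le k\Delta}|x(t)|,\qquad y(kT-4j)=x_j(k\Delta),\quad j=1,\dots,n, \tag{1.2}$$
where $T$ and $\Delta$ are fixed time steps. For homogeneous systems, uniform asymptotic stability is preserved in both directions (Theorem 3). For uniformly dissipative systems, (1.1) can be chosen to have no entire solutions besides those of the original system (Corollary 1). No smallness of the delays, spectral gap or inertial manifold is needed. To our knowledge, no reduction of this kind was previously available.

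The main obstacle is that (1.1) has very little internal communication. A piece of a solution is determined by the same piece one time unit earlier and by a single further number. We overcome this by writing one unit of time as an infinite product of elementary shears. These resemble the lifting steps of [20]. We combine them using commutators as in [21], the reversal of intermediate computations as in [22], and polynomial approximation of fading-memory functionals as in [19].

The resulting $G$ depends on time even when the original system does not, and in general we obtain only its continuity. Theorem 4 treats systems that are analytic in the state and smooth in time. It gives a globally Lipschitz counterpart that preserves all the usual types of stability, at the price of a discontinuous variable delay. Both counterparts are built from the solution operator over one time step, so they are structural results rather than numerical shortcuts.

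Section 2 fixes the notation and assumptions. Section 3 realizes recurrences with infinite memory by (1.1). Section 4 proves the main theorem, and Section 5 constructs the Lipschitz counterparts. Section 6 gives examples, and Section 7 lists open questions.

## 2. Notation, Preliminaries, and Governing Equations

**2.1. Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm or the norm of a Banach space. Segments of solutions are denoted by $x_t(s)=x(t+s)$. For a two-sided sequence $p$, let $\mathbf p_i=(p_i,p_{i-1},\dots)$.

Cubes $[-a,a]^{\mathbb N}$ carry the product topology and are compact. A family of maps on a cube is equicontinuous if, for every $\varepsilon>0$, there are $J$ and $\delta>0$ with the following property: every member takes $\varepsilon$-close values at any two points whose first $J$ coordinates are $\delta$-close.

**2.2. Preliminaries.** We use three standard facts.

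- A continuous map from a closed subset of a metric space into a convex subset of a Banach space extends continuously to the whole space, with values in that convex set [24].
- Every polynomial is a finite sum of univariate polynomials of linear forms.
- For every summable sequence $a_j\ge0$ there are $l_j>0$ with $\sum l_j=1$ and $a_j/l_j\to0$.

Let $S_k$, $k\in\mathbb Z$, be maps of a Banach space into itself. An *orbit* satisfies $\varphi_{k+1}=S_k\varphi_k$, and a *$\delta$-orbit* satisfies $\|\xi_{k+1}-S_k\xi_k\|\le\delta$. Stability of the zero orbit is understood as in Definition 1 below. The next lemma is a discrete form of stability under persistent perturbations [4].

**Lemma 1.** Assume that the maps $S_k$ have a common Lipschitz constant, that $S_k0=0$, and that zero is uniformly asymptotically stable. Then there is $r_0>0$ such that for each $\varepsilon>0$ one can find $\delta>0$ and $\kappa\in\mathbb N$ with the following properties, for every $\delta$-orbit $(\xi_k)_{k\ge k_1}$.

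(a) If $\|\xi_{k_1}\|\le\delta$, then $\|\xi_k\|\le\varepsilon$ for all $k\ge k_1$.

(b) If $\|\xi_k\|\le r_0$, then $\|\xi_{k+\kappa}\|\le\varepsilon$.

**Proof.** Let $r_0$ be a radius of uniform attraction. Choose $r_1\le\min(r_0,\varepsilon)$ so that orbits starting in the $r_1$-ball stay in the $\varepsilon/2$-ball. Choose $\kappa$ so that $\kappa$ steps take the $r_0$-ball into the $r_1/2$-ball. For small $\delta\le r_1$, a $\delta$-orbit stays within $r_1/2$ of the orbit with the same starting point for $\kappa$ steps. This gives (b), and iteration gives (a). □

**2.3. Governing Equation and Definitions.** We study
$$\dot x(t)=f\big(t,x(t),x(t-h_1(t)),\dots,x(t-h_m(t))\big),\qquad x\in\mathbb R^n, \tag{2.1}$$
where $f$ includes the linear part and the forcing that are written separately in [1]. Our standing assumption is the following.

**(L)** The function $f$ is continuous. It is bounded, and Lipschitz in its state arguments, on bounded sets of these arguments, uniformly in $t\in\mathbb R$. The delays are continuous, and $0\le h_j(t)\le\bar h$ for some $\bar h>0$.

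A system given only for $t\ge t_0$ can be extended by freezing its coefficients at $t_0$. We call (2.1) *homogeneous* if $f(t,0)=0$. A solution or orbit is *entire* if it is defined for all times. Sets of entire solutions carry the topology of locally uniform convergence.

**Definition 1.** The trivial solution is called:

1) *stable* if for all $t_0$ and $\varepsilon>0$ there is $\delta>0$ such that $\|x_{t_0}\|\le\delta$ implies $|x(t)|\le\varepsilon$ for $t\ge t_0$;
2) *uniformly stable* if $\delta$ can be chosen independently of $t_0$;
3) *asymptotically stable* if it is stable and, for each $t_0$, all solutions with sufficiently small $\|x_{t_0}\|$ tend to zero;
4) *uniformly asymptotically stable* if it is uniformly stable and, for some $r_0>0$, $x(t_0+t)\to0$ uniformly in $t_0$ and in $\|x_{t_0}\|\le r_0$;
5) *exponentially stable* if $|x(t_0+t)|\le Ce^{-ct}\|x_{t_0}\|$ whenever $\|x_{t_0}\|\le r_0$, with fixed $C,c,r_0>0$.

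**Definition 2.** System (2.1) is *uniformly dissipative* if there is $R_0>0$ with the following property. For every $r$ there are $R(r)$ and $t(r)$ such that $\|x_{t_0}\|\le r$ implies $|x(t)|\le R(r)$ for $t\ge t_0$, and $|x(t)|\le R_0$ for $t\ge t_0+t(r)$.

**Definition 3.** A function $G:\mathbb R^2\to\mathbb R$ is *admissible* if it is uniformly continuous on each strip $\mathbb R\times[-a,a]$, is $C^\infty$ where $t\notin\mathbb Z$, and satisfies $|G(t,u)|\le C(1+|u|)$.

For admissible $G$, the method of steps gives a unique solution of (1.1) for all future times. It depends continuously on the history.

## 3. Scalar Equations for Recurrences with Infinite Memory

An *elementary shear* of class $a\in\{0,1,2,3\}$ is a map of two-sided real sequences of the form
$$(Ac)_r=c_r+\psi_r(c_{r-1}),\qquad r\in\mathbb Z. \tag{3.1}$$
Here the $\psi_r$ belong to a finite set of $C^\infty$ functions, and $\psi_r=0$ unless $r\equiv a \pmod 4$. The inverse of $A$ is the shear with functions $-\psi_r$. The *cost* of $A$ is $|A|=\sup_{r,u}|\psi_r(u)|$.

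Let $A_0$ be the shear of class 1 with $\psi_{4i+1}(u)=-u$. Let $A_1,A_2,\dots$ be elementary shears with
$$\sum_{j\ge1}|A_j|\le5. \tag{3.2}$$
Denote the functions of $A_j$ by $\psi^j_r$, and put $\tau_J=\sum_{j\ge J}|A_j|$ for $J\ge1$.

Choose $0=s_0<s_1<\cdots\uparrow1$ with $|A_j|/(s_{j+1}-s_j)\to0$. Let $\chi_j$ be a smooth function with compact support in $(s_j,s_{j+1})$, with integral one, and with $0\le\chi_j\le2/(s_{j+1}-s_j)$. Define
$$G(r+s,u)=\sum_{j\ge0}\chi_j(s)\psi_r^j(u),\qquad r\in\mathbb Z,\quad 0\le s\le1. \tag{3.3}$$
The terms have disjoint supports and tend to zero uniformly. Hence $G$ is admissible.

For a sequence $c$, put $c^0=c$, $c^{j+1}=A_jc^j$ and $Hc=\lim_jc^j$. Define $Z_r(c)\in C[0,1]$ by
$$Z_r(c)(s)=c_r^j+\psi_r^j(c^j_{r-1})\int_{s_j}^s\chi_j\quad (s_j\le s\le s_{j+1}),\qquad Z_r(c)(1)=(Hc)_r. \tag{3.4}$$

**Lemma 2.** (a) The function $Z_r(c)$ depends only on $(c_r,c_{r-1},\dots)$. The maps $Z_r$ are equicontinuous on $[-25,25]^{\mathbb N}$, and
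$$\frac{d}{ds}Z_r(c)(s)=G\big(r+s,Z_{r-1}(c)(s)\big).$$

(b) Every solution of (1.1) with initial time $t_0$ satisfies $|y(t)|\le25$ for $t\ge t_0+6$. If $c_r=y(r)$ for all $r\ge t_0+6$, then
$$\|y(r+\cdot)-Z_r(c)\|\le2\tau_J\qquad\text{for } r\ge t_0+6+J. \tag{3.5}$$

**Proof.** (a) On $[0,s_J]$, the function $Z_r(c)$ is given by one of finitely many continuous maps of $c_r,\dots,c_{r-J}$. On $[s_J,1]$ it varies by at most $\tau_J$. This proves equicontinuity.

If $\psi_r^j\ne0$, then $\psi^j_{r-1}=0$. In that case $Z_{r-1}(c)$ equals the constant $c^j_{r-1}$ on $[s_j,s_{j+1}]$, which proves the differential identity.

(b) Let $4i\ge t_0$. The solution is constant on $[4i,4i+s_1]$. Therefore
$$y(4i+1+s_1)=y(4i+1)-y(4i),$$
and this number has modulus at most 5 by (3.2). Between this time and $4i+5$, the solution varies by at most 20. On $[4i+5,4i+5+s_1]$ it moves monotonically to a value of modulus at most 5. This proves the bound.

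Next, $y(r+s)=Z_r(c)(s)$ for $0\le s\le s_j$ and $r\ge t_0+6+j$. This follows by induction on $j$, because $y$ is constant on $r-1+[s_j,s_{j+1}]$ whenever $\psi_r^j\ne0$. Both functions vary by at most $\tau_J$ on $[s_J,1]$, and (3.5) follows. □

We now show that distant entries of a sequence can be read at small cost. For $d\ge1$ not divisible by 4, let $L_{a,d}(\alpha)$ add $\alpha c_{r-d}$ to $c_r$ for every $r\equiv a\pmod4$.

**Lemma 3.** The map $L_{a,d}(\alpha)$ is a product of maps $L_{b,1}(\alpha')$. The number of factors does not depend on $\alpha$, and all the coefficients $\alpha'$ tend to zero with $\alpha$.

**Proof.** Let $d\ge2$. Write $d=d_1+d_2$, where $d_1=2$ if $d\equiv1\pmod 4$ and $d_1=1$ otherwise. The classes $a$, $a-d_1$ and $a-d$ are then distinct modulo 4.

Put $U=L_{a,d_1}(\alpha_1)$ and $V=L_{a-d_1,d_2}(\alpha_2)$. Applying $V,U,V^{-1},U^{-1}$ in this order adds $\alpha_1\alpha_2c_{r-d}$ to each $c_r$ of class $a$ and restores all other entries. Take $\alpha_1\alpha_2=\alpha$ with $|\alpha_1|=|\alpha_2|$, and use induction on $d$. □

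**Theorem 1.** Let $M>0$ and $\Omega=[-25M,25M]^{\mathbb N}$. Let $\Phi_i:\Omega\to[-M,M]$, $i\in\mathbb Z$, be equicontinuous. Then there are an admissible $G$ and equicontinuous injective maps $Y_i:\Omega\to C[0,4]$ such that
$$Y_i(\mathbf p_i)(0)=p_i,\qquad Y_i(\mathbf p_i)(4)=\Phi_i(\mathbf p_i),$$
and the following statements hold. All sequences $p$ in them take values in $[-25M,25M]$.

(a) If $p_{i+1}=\Phi_i(\mathbf p_i)$ for $i\ge i_0$, then $y(4i+s)=Y_i(\mathbf p_i)(s)$, $i\ge i_0$, defines a solution of (1.1) with initial time $4i_0+1$.

(b) Every solution with initial time $t_0$ satisfies $|y(t)|\le25M$ for $t\ge t_0+6$. For every $\delta>0$ there is $t_\delta$, independent of $t_0$ and of the solution, such that if $p_i=y(4i)$ for all $4i\ge t_0+6$, then
$$\|y(4i+\cdot)-Y_i(\mathbf p_i)\|\le\delta\qquad\text{for }4i\ge t_0+t_\delta.$$
In particular, $|p_{i+1}-\Phi_i(\mathbf p_i)|\le\delta$ for these $i$.

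(c) If $\Phi_{i+N}=\Phi_i$ for all $i$, then $G$ is $4N$-periodic in $t$. If $\Phi_i(0)=0$ for all $i$, then $G(t,0)=0$ and $Y_i(0)=0$.

**Proof.** After rescaling $y$, we may assume that $M=1$.

*Step 1: approximation.* By the Arzelà–Ascoli and Stone–Weierstrass theorems, for each $l\ge1$ there is a finite set of polynomials from which we can choose $\Phi_i^l$ with $\|\Phi_i-\Phi_i^l\|\le2^{-l}$. We make the same choice for equal functions $\Phi_i$. If all $\Phi_i$ vanish at zero, we use polynomials that vanish at zero. Put $\Phi_i^0=0$.

For fixed $l$, write
$$\Phi_i^l-\Phi_i^{l-1}=\sum_\nu\gamma_{i\nu}\circ\ell_\nu. \tag{3.6}$$
The $\ell_\nu$ are finitely many linear forms, each involving finitely many coordinates. We include the first $l$ coordinates among them. The $\gamma_{i\nu}$ come from a finite set of polynomials, and they vanish at zero if all $\Phi_i$ do. We modify them outside a large interval so that they become bounded smooth functions, while (3.6) remains valid on $\Omega$. The left side of (3.6) has modulus at most $3\cdot2^{-l}$.

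*Step 2: one block of shears.* Let $\epsilon=\epsilon_l>0$. Let $\zeta_l$ be a smooth function with $\zeta_l(u)=u$ for $|u|\le3\cdot2^{-l}$ and $|\zeta_l|\le4\cdot2^{-l}$. Consider the following maps, each acting for all $i$ at once:
$$\begin{aligned}
U_\nu&:\ c_{4i+1}\mapsto c_{4i+1}+\epsilon\,\ell_\nu(c_{4i},c_{4i-4},\dots),\\
D_\nu&:\ c_{4i+2}\mapsto c_{4i+2}+\epsilon\,\gamma_{i\nu}(c_{4i+1}/\epsilon),\\
O&:\ c_{4i+3}\mapsto c_{4i+3}+\zeta_l(c_{4i+2}/\epsilon).
\end{aligned}$$
Put $V=\prod_\nu U_\nu^{-1}D_\nu U_\nu$ and $B_l=V^{-1}OV$.

The map $V$ adds to each entry of class 2 a function of the entries of classes 0 and 1, and changes nothing else. Hence $B_l$ changes only entries of class 3. If $c_{4i}=p_i$ and $c_{4i+1}=c_{4i+2}=0$ for all $i$, then $B_l$ adds exactly $\Phi_i^l(\mathbf p_i)-\Phi_i^{l-1}(\mathbf p_i)$ to $c_{4i+3}$.

*Step 3: the total cost.* Each $U_\nu$ is a finite product of maps $L_{1,4j+1}(\alpha)$ with $\alpha=O(\epsilon)$. Expand $U_\nu^{\pm1}$ by Lemma 3. In every resulting linear factor, replace the function $\alpha'u$ by $\alpha'\theta(u)$, where $\theta$ is a fixed bounded smooth function with $\theta(u)=u$ for $|u|\le55$.

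The block now consists of elementary shears whose number does not depend on $\epsilon$. The cost of $O$ is at most $4\cdot2^{-l}$, and the cost of every other factor tends to zero with $\epsilon$. Choose $\epsilon_l$ so that the block costs at most $5\cdot2^{-l}$.

List the factors of the first block, then those of the second, and so on, as $A_1,A_2,\dots$. Then (3.2) holds, and we define $G$ by (3.3).

If $\sup|c_r|\le25$, all entries of all $c^j$ are bounded by 55. The insertion of $\theta$ therefore has no effect on such sequences, and Step 2 gives
$$(Hc)_{4i}=c_{4i},\qquad (Hc)_{4i+1}=c_{4i+1}-c_{4i},\qquad (Hc)_{4i+2}=c_{4i+2}. \tag{3.7}$$

*Step 4: the solutions.* Given $p$, define $\hat p$ by
$$\hat p_{4i}=\hat p_{4i+1}=p_i,\qquad \hat p_{4i+2}=\hat p_{4i+3}=0.$$
The entries of classes 1 and 2 of $A_0\hat p$ vanish. The contributions of the blocks telescope, so $(H\hat p)_{4i+3}=\Phi_i(\mathbf p_i)$.

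Let $Y_i(\mathbf p_i)$ be the concatenation of $Z_{4i}(\hat p),\dots,Z_{4i+3}(\hat p)$. It is continuous by (3.7) and has the required endpoint values. Lemma 2(a) gives equicontinuity and (a). The function $Z_{4i+1}(\hat p)$ takes the values $\epsilon_l\ell_\nu(\mathbf p_i)$ at points that do not depend on $p$. Hence $Y_i$ is injective. Statement (c) is clear from the construction.

To prove (b), put $c_r=y(r)$ for $r\ge t_0+6$ and $c_r=\hat p_r$ otherwise. By (3.5), $|c_{r+1}-(Hc)_r|\le2\tau_J$ for $r\ge t_0+6+J$. Together with (3.7), this gives
$$|c_r-\hat p_r|\le6\tau_J\qquad\text{for }r\ge t_0+9+J.$$
By equicontinuity, $\|Z_r(c)-Z_r(\hat p)\|\to0$ uniformly as $r-t_0\to\infty$. Another application of (3.5) proves (b). □

## 4. Exact Scalar Counterparts with a Constant Delay

We first treat maps $S_k$ of a real Banach space $X$ into itself under the following condition.

**(H)** The maps $S_k$ have a common Lipschitz constant and take values in a compact convex set $\mathcal K\ni0$. There are bounded linear maps $\pi:X\to\mathbb R^q$ and $\iota:\mathbb R^q\to X$ such that, with $Q=I-\iota\pi$, each $QS_k$ has Lipschitz constant at most $1/2$.

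Fix a Lipschitz observable $o=(o_0,\dots,o_{d-1}):X\to\mathbb R^d$ with $o(0)=0$ and $o_0(\varphi)=\|\varphi\|$. Put $N=d+q+2$ and $T=4N$. Associate with each state the *word*
$$W(\varphi)=(o(\varphi),\pi\varphi,0,0)\in\mathbb R^N.$$
Let $M\ge1$ bound the entries of $W$ on $\mathcal K$, and let $\Omega$ be as in Theorem 1.

The last two entries of a word serve to load an initial state. Choose functionals $\lambda_0,\lambda_1,\dots$ of norm at most one that separate the points of $\mathcal K$. They embed $\mathcal K$ in $\Omega$. By the extension theorem of Section 2.2, there is a continuous map $\Gamma:\Omega\to\mathcal K$ with
$$\Gamma(\lambda_0\varphi,\lambda_1\varphi,\dots)=\varphi\qquad\text{for }\varphi\in\mathcal K.$$

Consider any sequence of words $w_k=(u_k,v_k,e_k,z_k)\in\mathbb R^d\times\mathbb R^q\times\mathbb R\times\mathbb R$ with entries in $[-25M,25M]$. Let $\bar e_k$ be the point of $[0,1]$ nearest to $e_k$. We decode the words by the equation
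$$\xi_k=\iota v_k+Q\big[(1-\bar e_k)S_{k-1}\xi_{k-1}+\bar e_k\Gamma(\mathbf z_k)\big]. \tag{4.1}$$
For $e_k=0$ this is the usual reconstruction from determining functionals [16]–[18].

By (H) and the contraction principle, (4.1) has a unique bounded solution on $\mathbb Z$. For two sequences of words,
$$\|\xi_k-\xi_k'\|\le\tfrac12\|\xi_{k-1}-\xi_{k-1}'\|+C\big(|w_k-w_k'|+\|\Gamma(\mathbf z_k)-\Gamma(\mathbf z_k')\|\big).$$
Hence the $\xi_k$ are equicontinuous functions of $(w_k,w_{k-1},\dots)$. Subtracting the identity $S_k\xi_k=\iota\pi S_k\xi_k+QS_k\xi_k$ from (4.1) at index $k+1$ gives
$$\|\xi_{k+1}-S_k\xi_k\|\le C\,|w_{k+1}-W(S_k\xi_k)|. \tag{4.2}$$

We shall realize the recurrence
$$w_{k+1}=W(S_k\xi_k). \tag{4.3}$$
Number the entries of a word by $j=0,\dots,N-1$, and put $p_{kN-j}=w_{k,j}$. Then (4.3) takes the form $p_{i+1}=\Phi_i(\mathbf p_i)$, with equicontinuous $\Phi_i$ bounded by $M$. Let $G$ be the function given by Theorem 1.

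**Theorem 2.** Under (H), equation (1.1) with this admissible $G$ has the following properties.

(a) Every orbit $(\varphi_k)_{k\ge k_0}$ with $\varphi_{k_0}\in\mathcal K$ has a matched solution $y$, with initial time $k_0T+1$, such that
$$y(kT-4j)=o_j(\varphi_k),\qquad 0\le j<d,\quad k>k_0. \tag{4.4}$$
The history of $y$ depends continuously on $\varphi_{k_0}$, uniformly in $k_0$.

(b) There is a homeomorphism from the set of entire orbits onto the set of all entire solutions of (1.1), under which (4.4) holds for all $k$.

(c) Suppose that $S_k0=0$ for all $k$. Then $G(t,0)=0$, and in (a) we have $y(t)\to0$ if and only if $\varphi_k\to0$. The trivial solution of (1.1) is uniformly asymptotically stable if and only if the zero orbit is.

(d) If $S_k$ does not depend on $k$, then $G$ is $T$-periodic. The time-$T$ map of (1.1) has a global attractor in $C[-1,0]$, on which it is topologically conjugate to the shift on entire orbits.

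**Proof.** (a) Write $\varphi=\varphi_{k_0}$ and prescribe the past words
$$w_{k_0}=(o(\varphi),\pi\varphi,1,\lambda_0\varphi),\qquad w_{k_0-j}=(0,0,0,\lambda_j\varphi),\quad j\ge1.$$
Then (4.1) gives $\xi_{k_0}=\iota\pi\varphi+Q\varphi=\varphi$. Define the later words by (4.3). By (4.2), $\xi_k=\varphi_k$ and $w_k=W(\varphi_k)$ for $k>k_0$. Now apply Theorem 1(a) with $i_0=k_0N$.

(b) Let $(\varphi_k)$ be an entire orbit, and put $w_k=W(\varphi_k)$. The orbit is a bounded solution of (4.1), so $\xi_k=\varphi_k$ and (4.3) holds. Theorem 1(a) gives an entire solution.

Conversely, let $y$ be an entire solution, and put $p_i=y(4i)$. Letting $t_0\to-\infty$ in Theorem 1(b), we obtain $y(4i+\cdot)=Y_i(\mathbf p_i)$ for all $i$. Thus (4.3) holds. By (4.2), $(\xi_k)$ is an entire orbit and $w_k=W(\xi_k)$. The two constructions are continuous and mutually inverse.

(c) Zero words give $\xi_k=0$. Hence $\Phi_i(0)=0$, $G(t,0)=0$ and $Y_i(0)=0$. If $\varphi_k\to0$ in (a), then $\mathbf p_i\to0$ in $\Omega$, and so $y(t)\to0$. The converse follows from $y(kT)=\|\varphi_k\|$.

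The same identity transfers uniform asymptotic stability from (1.1) to the zero orbit. Indeed, every orbit enters $\mathcal K$ in one step, and small states in $\mathcal K$ have uniformly small matched histories.

Now assume that the zero orbit is uniformly asymptotically stable. Let $y$ be any solution of (1.1), not necessarily a matched one, with initial time $t_0$. Put $p_i=y(4i)$ for $4i\ge t_0+6$ and $p_i=0$ otherwise, and form $w_k$ and $\xi_k$. For $\delta>0$, let $k_1$ be the first index with $k_1T\ge t_0+t_\delta$. Theorem 1(b) and (4.2) give
$$|w_{k+1}-W(S_k\xi_k)|\le C\delta,\qquad \|\xi_{k+1}-S_k\xi_k\|\le C\delta,\qquad k\ge k_1. \tag{4.5}$$

Given $\varepsilon>0$, choose $\eta\in(0,\varepsilon]$ so that $\sup_i|p_i|\le\eta$ implies $\|Y_i(\mathbf p_i)\|\le\varepsilon/2$. By (4.5) and Lemma 1(a), we can fix $\delta\le\varepsilon/2$ so that $\|\xi_{k_1}\|\le\delta$ implies $|w_k|\le\eta$ for all $k>k_1$.

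We have $\sup_t|G(t,u)|\to0$ as $u\to0$. Hence a small history makes $y$ as small as we please on $[t_0,t_0+t_\delta+T]$, uniformly in $t_0$. In particular, we can arrange that $|y|\le\eta$ there and that $\|\xi_{k_1}\|\le\delta$. Then all $|p_i|\le\eta$, and Theorem 1(b) gives $|y|\le\varepsilon$ for all later times. This proves uniform stability.

It follows that, for histories in a fixed small ball, all $\xi_k$ lie in the $r_0$-ball of Lemma 1. Since $\delta$ in (4.5) is arbitrary, Lemma 1(b) shows that $\xi_k\to0$ uniformly as $kT-t_0\to\infty$. The same then holds successively for $w_k$, for $Y_i(\mathbf p_i)$ and for $y$.

(d) Periodicity follows from Theorem 1(c). By Theorem 1(b) and the Arzelà–Ascoli theorem, an iterate of the time-$T$ map takes all of $C[-1,0]$ into a compact set. Hence a global attractor exists, and it consists of the segments $y_0$ of entire solutions.

The segment $y_0$ determines the future of $y$. Because the $Y_i$ are injective, it also determines the past. Thus $y\mapsto y_0$ is a continuous bijection from the compact set of entire solutions onto the attractor, and (b) gives the conjugacy. □

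We now return to (2.1). Fix $R>0$ and $\Delta\ge\bar h$. Let $\Lambda$ be any upper bound for $|f|$ when all its state arguments lie in the closed $R$-ball. A solution that stays in this ball has $\Lambda$-Lipschitz segments after one step. The restriction on histories below therefore concerns only the first step.

**Theorem 3.** Assume (L). There are $T\in\mathbb N$ and an admissible $G$ with the following properties.

(a) Let $x$ solve (2.1) with initial time $k_0\Delta$ and a $\Lambda$-Lipschitz history $\varphi$, where $\|\varphi\|\le R$. There is a matched solution $y$ of (1.1), with initial time $k_0T+1$ and a history depending continuously on $\varphi$, such that (1.2) holds for every $k>k_0$ with $|x|\le R$ on $[k_0\Delta,k\Delta]$. The first $k>k_0$ for which this bound fails is the first $k>k_0$ with $y(kT)>R$.

(b) The entire solutions of (2.1) with $|x|\le R$ correspond homeomorphically to the entire solutions of (1.1) with $\sup_ky(kT)\le R$. Corresponding solutions satisfy (1.2) for all $k$.

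(c) If (2.1) is homogeneous, then $G(t,0)=0$. The trivial solution of (1.1) is uniformly asymptotically stable if and only if that of (2.1) is. A solution in (a) that stays in the ball tends to zero if and only if its matched solution does.

(d) If $f$ and the delays are $\Delta$-periodic in $t$, then $G$ is $T$-periodic in $t$.

**Proof.** Let $X=C([-\Delta,0];\mathbb R^n)$. Histories on $[-\bar h,0]$ are extended to the left as constants. Obtain $\tilde f$ from $f$ by projecting every state argument radially onto the $R$-ball. Then $|\tilde f|\le\Lambda$, and $\tilde f$ is globally Lipschitz in the state.

To define $S_k\varphi$, project the values of $\varphi$ onto the $R$-ball and use the result as a history at time $k\Delta$. Solve the equation with right side $\tilde f$, and take the segment at time $(k+1)\Delta$.

The values of $S_k$ lie in the compact convex set $\mathcal K$ of $\Lambda$-Lipschitz functions bounded by $R+\Lambda\Delta$. By Gronwall's inequality and the equation,
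$$\|S_k\varphi-S_k\varphi'\|_{C^1}\le C\|\varphi-\varphi'\|,$$
with $C$ independent of $k$. Let $\pi$ evaluate a function on a grid of mesh at most $1/(2C)$, and let $\iota$ be piecewise linear interpolation. Then $\|Qu\|\le\|\dot u\|/(2C)$ for $u\in C^1$, so (H) holds.

Apply Theorem 2 with $o(\varphi)=(\|\varphi\|,\varphi_1(0),\dots,\varphi_n(0))$. The original and modified equations have the same solutions in the closed $R$-ball. This proves (a), (b), (d) and the last assertion of (c).

Near zero, $S_k$ is the solution operator of a homogeneous system (2.1). By Gronwall's inequality, uniform asymptotic stability of its zero orbit is equivalent to that of the trivial solution. This completes (c). □

Thus, within the ball, the regions of boundedness and attraction are exact preimages of the corresponding scalar sets under the matching map. For dissipative systems the ball disappears from the description of the long-time behavior.

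**Corollary 1.** Assume that (2.1) satisfies (L) and is uniformly dissipative. For every sufficiently large $\Delta$, there are $T$ and an admissible $G$ such that all entire solutions of (1.1) correspond homeomorphically to the bounded entire solutions of (2.1), with (1.2) valid for all $k$.

Suppose also that (2.1) is $\Delta$-periodic and that distinct bounded entire solutions never have the same segment at the same time. Then the time-$\Delta$ map of (2.1) and the time-$T$ map of (1.1) are topologically conjugate on their global attractors.

**Proof.** In Definition 2, take $R\ge\max(R_0,R(R_0))$ and $\Delta\ge t(R_0)+\bar h$. Define $S_k$ as before, but project the history onto the $R_0$-ball. Condition (H) still holds.

The resulting solutions stay in the $R$-ball, so the modification of $f$ has no effect. On $[-\bar h,0]$ every $S_k\varphi$ is bounded by $R_0$, so the projection of the history has no effect along an entire orbit. Hence entire orbits are bounded entire solutions of (2.1). Conversely, a bounded entire solution is bounded by $R_0$ and therefore gives an entire orbit. Theorem 2(b) proves the first assertion.

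Under the additional assumptions, $x\mapsto x_0$ conjugates the shift on bounded entire solutions with the time-$\Delta$ map on the global attractor. Now apply Theorem 2(d). □

## 5. Lipschitz and Linear Counterparts with a Variable Delay

Theorem 3 gives no rate of decay for unmatched scalar histories. To obtain rates, we use
$$\dot y(t)=G\big(t,y(t-h(t))\big),\qquad 1\le h(t)\le4, \tag{5.1}$$
and add the following assumption to (L).

**(A)** The function $f(t,\cdot)$ extends holomorphically to a fixed complex neighborhood of the set where all state arguments lie in the closed $R$-ball. There, $f$ and its first eight $t$-derivatives are continuous and bounded for $t\in\mathbb R$. The delays have eight bounded continuous derivatives.

Polynomial systems with correspondingly smooth coefficients and delays satisfy (A) for every $R$.

In this section $\Delta=9\bar h$, $X=C([-\bar h,0];\mathbb R^n)$, and $S_k$ is the solution operator of (2.1) from $k\Delta$ to $(k+1)\Delta$. Let $\mathcal D_k$ be the set of histories whose solutions satisfy $|x|\le R$ on $[k\Delta-\bar h,(k+1)\Delta]$.

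By Gronwall's inequality and analytic dependence on initial data, $S_k$ extends holomorphically to the complex $\rho$-neighborhood of $\mathcal D_k$, with $\rho>0$ independent of $k$. Differentiating the equation shows that these solutions are bounded in $C^{a+1}$ after time $k\Delta+a\bar h$, for $a\le8$. Hence the extensions are uniformly bounded with values in $C^9$.

Let $\mathbf t_1,\mathbf t_2,\dots$ be the Chebyshev polynomials on $[-\bar h,0]$ multiplied by the coordinate vectors, ordered by degree. The $j$th coefficient of a function $\varphi\in C^9$ is $O(j^{-9}\|\varphi\|_{C^9})$. Put $\mathbf b_j=C_0j^{-7}\mathbf t_j$, and let $\ell_j$ be the coefficient functionals of the $\mathbf b_j$. For large $C_0$,
$$\varphi=\sum_j\ell_j(\varphi)\mathbf b_j\quad(\varphi\in C^9),\qquad |\ell_j\circ S_k|\le j^{-2}\ \text{ on the $\rho$-neighborhood of }\mathcal D_k. \tag{5.2}$$
For a bounded sequence $z$, write $Bz=\sum_jz_j\mathbf b_j$. Let $\nu$ run over the nonzero finitely supported integer sequences, and put $|\nu|_1=\sum|\nu_i|$. The next lemma is proved in the Appendix.

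**Lemma 4.** There are numbers $a_\nu>0$ with $\sum_\nu(a_\nu|\nu|_1)^{1/2}<\infty$, and real functions
$$\Psi_{kj}(z)=\Psi_{kj}(0)+\sum_\nu\operatorname{Re}\big[c_{kj\nu}(e^{\mathrm i\nu\cdot z}-1)\big], \tag{5.3}$$
with $|\Psi_{kj}(0)|\le j^{-2}$ and $|c_{kj\nu}|\le j^{-2}a_\nu$, such that $\Psi_{kj}(z)=\ell_j(S_kBz)$ whenever $\sup|z_i|\le1$ and $Bz\in\mathcal D_k$.

**Theorem 4.** Assume (L) and (A). There are a measurable 5-periodic delay $h$ and a continuous $G$ that is globally Lipschitz in its second argument, uniformly in $t$. There are also bounded linear maps $P:C[-4,0]\to X$ and $E:C^9([-\bar h,0];\mathbb R^n)\to C[-4,0]$ with $PE\varphi=\varphi$. They have the following properties.

(a) Let $y$ solve (5.1) from time $5k_0$ with $\|y_{5k_0}\|\le1$, and let $x$ solve (2.1) with $x_{k_0\Delta}=Py_{5k_0}$. As long as $|x|\le R$ on $[k_0\Delta-\bar h,k\Delta]$,
$$x_{k\Delta}=Py_{5k}. \tag{5.4}$$
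Every solution starting from $x_{(k_0-1)\Delta}\in\mathcal D_{k_0-1}$ is obtained in this way, with $y_{5k_0}=Ex_{k_0\Delta}$.

(b) If (2.1) is homogeneous, then $G(t,0)=0$, and under the conditions of (a),
$$C^{-1}\|x_{k\Delta}\|\le\|y_{5k}\|\le C\|x_{(k-2)\Delta}\|,\qquad k\ge k_0+2. \tag{5.5}$$
Each of the five properties in Definition 1 holds for (5.1) if and only if it holds for (2.1).

(c) If $f$ is linear in the state, we can take $G(t,u)=a(t)u$. Then (5.4) and (5.5) hold with no restriction on the sizes of $x$ and $y$.

**Proof.** An *instruction* $(s,\psi)$ on an interval $I$ sets $t-h(t)=s$ and $G(t,u)=\chi_I(t)\psi(u)$ for $t\in I$. Here $\chi_I$ is a bump of integral one, as in Section 3. The instruction adds $\psi(y(s))$ to $y$. Its *weight* is $|\psi(0)|+\operatorname{Lip}\psi$.

Countably many instructions with summable weights fit into a unit interval, with weight divided by length tending to zero. The resulting $G$ is continuous and uniformly Lipschitz in $u$. Outside the instruction intervals we put $G=0$ and $h=1$.

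Let
$$\beta_\nu=(a_\nu/|\nu|_1)^{1/2},\qquad \psi_{kj\nu}(u)=\operatorname{Re}\big[c_{kj\nu}(e^{\mathrm iu/\beta_\nu}-1)\big].$$
The state will be stored in the values $z_j^k=y(5k+\sigma_j)$, where $\sigma_1<\sigma_2<\cdots$ are the points of $(-1,0)$ fixed in stage 3 below. Measuring time from $5k$, we use three stages.

1. On $[1,2]$, subtract the value of $y$ at time $0$. Since $G=0$ on $[0,1]$, this makes $y$ zero.
2. On $[2,3]$, treat the sequences $\nu$ one after another. Add the finitely many terms $\beta_\nu\nu_iz_i^k$, pass a marked time $s_\nu$, and subtract the same terms. Then $y(s_\nu)=\beta_\nu\,\nu\cdot z^k$.
3. On $[4,5]$, treat $j=1,2,\dots$ one after another. Add $\Psi_{kj}(0)$ and all the terms $\psi_{kj\nu}(y(s_\nu))$, pass a marked time $5+\sigma_j$, and subtract the same terms.

The weights have a summable majorant independent of $k$, because
$$\beta_\nu|\nu|_1=a_\nu/\beta_\nu=(a_\nu|\nu|_1)^{1/2}.$$
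Hence the intervals can be chosen independently of $k$. The delay is then 5-periodic and lies in $[1,4]$. By (5.3), every solution with initial time at most $5k$ satisfies
$$z_j^{k+1}=\Psi_{kj}(z^k),\qquad y(5k+5)=0.$$

Define $P\phi=\sum_j\phi(\sigma_j)\mathbf b_j$ and $E\varphi=\sum_j\ell_j(\varphi)g_j$. Here the $g_j$ are hat functions of height one, with peaks at $\sigma_j$ and disjoint supports.

If $\sup_j|z_j^k|\le1$ and $Bz^k\in\mathcal D_k$, then Lemma 4 and (5.2) give $Bz^{k+1}=S_kBz^k$ and $\sup_j|z_j^{k+1}|\le1$. Induction proves (5.4). The last assertion of (a) follows from (5.2).

In the homogeneous case, $0\in\mathcal D_k$ and $\Psi_{kj}(0)=0$, so $G(t,0)=0$. The Schwarz lemma and (5.2) give
$$|\ell_j(S_k\varphi)|\le\|\varphi\|/\rho,\qquad\varphi\in\mathcal D_k. \tag{5.6}$$
For $k\ge k_0+2$ we have $y(5k-5)=0$, and the summability of the weights gives $\|y_{5k}\|\le C\sup_j|z_j^{k-1}|$. Together with (5.6), this proves the right inequality in (5.5). The left one follows from (5.4).

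Near zero, both equations increase norms by at most a fixed factor over a bounded time. Hence (5.5) transfers each property in Definition 1 from (2.1) to (5.1).

Conversely, let $x$ have a small history and put $y_{5k_0}=Ex_{k_0\Delta}$ after one full step. By (5.6), $\|y_{5k_0}\|\le\|x_{(k_0-1)\Delta}\|/\rho$. If $y$ stays small, then (5.4) and Gronwall's inequality show inductively that $x$ stays in the ball. Thus (5.4) holds for all $k$ and transfers each property back.

In the linear case, replace (5.3) by $\Psi_{kj}(z)=\sum_i\ell_j(S_k\mathbf b_i)z_i$. Write the values $i^{-2}z_i^k$ in stage 2, and use the functions $u\mapsto i^2\ell_j(S_k\mathbf b_i)u$ in stage 3. The weights are $O(i^{-2})$ and $O(j^{-2}i^{-5})$. All instructions are linear, which proves (c). □

## 6. Examples

**6.1. The test system of [1].** Consider
$$\dot x=(\lambda I+A_1)x+\varrho A_1x(t-h_1)+b\begin{pmatrix}0\\x_2^3(t-h_1)\end{pmatrix},\qquad A_1=\begin{pmatrix}0&1\\-1&-\alpha\end{pmatrix},$$
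with a constant delay, $\lambda=-1$, $\alpha\ge0$ and $0\le\varrho|A_1|<1$. Since $x^{\mathsf T}A_1x\le0$, Halanay's inequality shows that the trivial solution is exponentially stable.

The comparison equation (6.2) of [1] has the instantaneous coefficient $\lambda+|A_1|\ge0$, so its positive solutions do not decay. In contrast, the counterpart in Theorem 3 is uniformly asymptotically stable, and the one in Theorem 4 is exponentially stable.

Our counterparts need not preserve the order of histories. Order preservation does not follow from uniqueness alone, and Lemma 5 of [1] needs the monotonicity assumption mentioned after its proof. For instance, take $\dot y=L(y(t-1))$ with $L\ge0$, $L(0)=L(2)=0$ and $L(1)=2$. The solutions with constant histories 1 and 2 cross at $t=1/2$.

**6.2. The Navier–Stokes equations.** Consider these equations on the two-dimensional torus, in the space of divergence-free $L^2$ fields of zero mean, with a steady force in that space. The time-one map takes every sufficiently large ball into itself, is Lipschitz from that ball into $H^1$, and is injective [18], [25].

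Let $S_k$ be the radial projection onto such a ball followed by the time-one map. Let $\iota\pi$ be the projection onto sufficiently many Fourier modes. Then (H) holds, and the entire orbits are the orbits on the global attractor. By Theorem 2(d), the time-one map on this attractor is topologically conjugate to the period map of an equation (1.1) on its own global attractor.

## 7. Conclusion

Under (L) and inside any prescribed ball, one scalar equation with one constant delay reproduces a vector delay system at sampled times. It has the same entire solutions within that ball and, in the homogeneous case, the same uniform asymptotic stability. The conservatism of comparison methods is therefore not forced by the use of a scalar equation. It also follows that a necessary and sufficient test for the uniform asymptotic stability of (1.1) would apply to every homogeneous system satisfying (L).

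We have not proved that the constant-delay counterpart inherits Lyapunov stability without attraction, or exponential stability. We also do not know whether, under (A), a counterpart can have both a constant delay and a Lipschitz right side.

**Appendix. Proof of Lemma 4.** The argument follows the principle of [23], that analytic dependence on rapidly decaying coordinates gives highly summable expansions.

Let $\vartheta$ be a smooth $2\pi$-periodic function with $|\vartheta|\le2$ and $\vartheta(u)=u$ on $[-1,1]$. We apply it to sequences coordinatewise. Choose $J$ with $2\sum_{i>J}\|\mathbf b_i\|\le\rho/8$.

Let $d_k(u)$ be the distance from $\sum_{i\le J}u_i\mathbf b_i$ to $\mathcal D_k$. By mollification, there are smooth functions $\omega_k:\mathbb R^J\to[0,1]$ that equal one where $d_k\le\rho/8$ and vanish where $d_k\ge\rho/4$. Their derivatives of each order are bounded uniformly in $k$. If $\mathcal D_k$ is empty, put $\omega_k=0$. Define
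$$\Psi_{kj}(z)=\omega_k\big(\vartheta(z_1),\dots,\vartheta(z_J)\big)\,\ell_j\big(S_kB\vartheta(z)\big),$$
with value zero where the first factor vanishes. This function is continuous on the infinite torus and bounded by $j^{-2}$. It equals $\ell_j(S_kBz)$ on the required set.

On the support of the first factor, $B\vartheta(z)$ lies within $3\rho/8$ of $\mathcal D_k$. Cauchy's estimate on a polydisc and (5.2) bound the $d$th derivative of $\ell_j\circ S_k$ there by $j^{-2}(2d/\rho)^d$.

Let $U\subset\mathbb N$ have $s\ge1$ elements, and apply $\prod_{i\in U}\partial_i^4$ to $\Psi_{kj}$. The chain and product rules give at most $C^s$ terms, each with $d\le4s$. In every term, each $i\in U$ with $i>J$ contributes at least one direction $\mathbf b_i$, of norm $C_0i^{-7}$. Since $s^s\le e^ss!\le e^s\prod_{i\in U}i$, we obtain
$$\Big|\prod_{i\in U}\partial_i^4\,\Psi_{kj}\Big|\le j^{-2}C^ss^{4s}\prod_{i\in U}i^{-7}\le j^{-2}\prod_{i\in U}\big(C_1i^{-3}\big).$$

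Integrate by parts four times in each variable in the support of $\nu$. The Fourier coefficients $c_{kj\nu}$ of $\Psi_{kj}$ then satisfy $|c_{kj\nu}|\le j^{-2}a_\nu$, where
$$a_\nu=\prod_{i:\,\nu_i\ne0}\big(C_1i^{-3}|\nu_i|^{-4}\big).$$
Finally, $|\nu|_1\le\prod_{\nu_i\ne0}(2|\nu_i|)$, and therefore
$$\sum_\nu(a_\nu|\nu|_1)^{1/2}\le\prod_{i\ge1}\Big(1+\sqrt{2C_1}\,i^{-3/2}\sum_{l\ne0}|l|^{-3/2}\Big)<\infty.$$
The Fourier series converges absolutely, so it represents the continuous function $\Psi_{kj}$. Subtracting its value at zero and taking real parts gives (5.3). □
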